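# Exact Robustness Thresholds for the "Safe Kernel" Approach to Resilient Multi-Dimensional Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the conditions of Yan, Mo, Li and Wen for safe-kernel consensus in $\mathbb R^d$ can be weakened, on undirected networks of minimum degree at least $(d+1)F+1$. We first show that $((d+1)F+1)$-robustness, their condition for $F$-local attacks, cannot be lowered for any memoryless rule that guarantees validity. If the rule also keeps a positive weight on the agent's own state, neither parameter of their $F$-total condition, $(dF+1,F+1)$-robustness, can be lowered.

The second obstruction is fragile when there are at most $F$ attackers and each broadcasts one value per step. For $2\le e\le d$, the least robustness that forces the safe kernel algorithm, for all admissible weights, onto a limit set of dimension below $e$ is exactly $dF+1+\max\{0,\lfloor (F-e+2)/2\rfloor\}$. With an arbitrarily small tolerance in validity, a modified algorithm reaches full agreement at the value for $e=d$, and this value is sharp for it. We also determine the largest robustness compatible with a deadlock under these attacks.

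## 1. Introduction

Networked agents often have to agree on a vector, such as a meeting point, although some of them report false data. A resilient protocol should bring the benign agents together without letting them leave the convex hull of their initial states. Since links are costly, one wants to know how much redundancy such a protocol really needs.

For scalar states the answer is known. LeBlanc et al. (2013) prove that $(F+1,F+1)$-robustness is necessary and sufficient for *W-MSR* against $F$ broadcasting attackers, and that $2F+1$ is the optimal robustness against $F$-local ones. For vector states, Mendes and Herlihy (2013) and Vaidya and Garg (2013) settle complete networks by intersecting convex hulls. Vaidya (2013) treats incomplete networks and obtains a necessary condition and a sufficient one, which differ when $d>1$. Abbas et al. (2022) use centerpoints to characterize how many attackers a single neighborhood can withstand.

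Yan et al. (2019) let each agent average its own state with the vertices of a "safe kernel". Their sufficient conditions are $((d+1)F+1)$-robustness under $F$-local attacks and $(dF+1,F+1)$-robustness under $F$-total attacks. Yan et al. (2020) state the same conditions for a cheaper algorithm. We are not aware of matching lower bounds for $d\ge2$. Can these conditions be weakened, and what does the algorithm achieve below them?

In this paper, we first show that both conditions are optimal for a class of rules containing the algorithms of Vaidya (2013) and Yan et al. (2019, 2020). We then consider $F$ attackers that each send the same value to all neighbors. With $a^+=\max\{a,0\}$, define

$$\tau_1=F,\qquad \tau_e=\left\lfloor \frac{F-e+2}{2}\right\rfloor^{+}\quad(e\ge2).\tag{1}$$

Under the degree assumption of Yan et al. (2019), we prove that $dF+\tau_e+1$ is the least robustness for which every execution of their algorithm has a limit set of dimension below $e$. In particular, robustness $dF+\lfloor F/2\rfloor+1$ always drives the agents onto a line segment, whereas $(d+1)F+1$ is needed to guarantee that the segment shrinks to a point. For $d\geq2$, we further show that an arbitrarily small tolerance in validity lowers the threshold for agreement to $dF+\tau_d+1$. Complete deadlocks exist exactly up to robustness $dF+\tau_{d+1}$.

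Two earlier works are close to these results. Függer and Nowak (2026) introduce convergence onto a subspace as a weak form of consensus, and study it in dynamic networks without attackers. Like them, we use volume as a measure of progress. Xiang and Vaidya (2016) introduce the thickened hulls that we use for the tolerance. They show that a constant tolerance does not reduce the number of agents needed in a complete network with Byzantine faults, in contrast with the gain found here.

*Notations:* $\operatorname{Conv}$, $\operatorname{Cone}$, $\operatorname{int}$ and $\operatorname{Ver}$ denote convex hull, conic hull, interior and vertex set. The standard basis of $\mathbb R^d$ is $b_1,\dots,b_d$, and $\mathbb R^e$ is identified with the span of $b_1,\dots,b_e$. We write $Q=[-1,1]^d$. Compact sets converge in the Hausdorff metric. Throughout, $F\ge1$.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected network of $N$ agents, and let $\mathcal N_i$ be the neighborhood of agent $i$. We use the standard notion of robustness (LeBlanc et al., 2013).

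**Definition 1.** Given $r$, call an agent of a set $\mathcal V'\subset\mathcal V$ *quiet* if it has fewer than $r$ neighbors outside $\mathcal V'$. The network is *$(r,s)$-robust* if there are no disjoint sets $\mathcal V_1,\mathcal V_2$ that each contain a quiet agent and together contain fewer than $s$ agents that are not quiet. It is *$r$-robust* if it is $(r,1)$-robust.

**Lemma 1.** An $(r+s-1)$-robust network is $(r,s)$-robust.

*Proof.* This is well known. Delete the agents that are not quiet from a violating pair. The remaining sets are nonempty, and each of their agents has at most $r+s-2$ neighbors outside its set. ∎

For a multiset $\mathcal A$ of points, let $\varPsi(\mathcal A,F)$ be the intersection of the sets $\operatorname{Conv}(S)$, where $S$ is obtained from $\mathcal A$ by discarding $F$ points. Adding points to $\mathcal A$ can only enlarge $\varPsi(\mathcal A,F)$. The next observation is the one behind the "middle points" of Yan et al. (2020).

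**Lemma 2.** Let $\mathcal A$ consist of at least $(n+1)F+1$ points in an affine space of dimension $n$. Then $\varPsi(\mathcal A,F)$ meets the convex hull of any $nF+1$ points of $\mathcal A$.

*Proof.* Add $F$ further points of $\mathcal A$ to the given ones, obtaining $\mathcal A'$. Any $n+1$ of the hulls defining $\varPsi(\mathcal A',F)$ share a point of $\mathcal A'$, so $\varPsi(\mathcal A',F)\neq\varnothing$ by Helly's theorem. This set lies in $\varPsi(\mathcal A,F)$ and in the hull of the given points. ∎

Our sharpest examples rely on a classical result.

**Lemma 3** (Gale, 1956). For $n,t\ge1$ there are $2t+n-1$ unit vectors in $\mathbb R^n$, with repetitions allowed, such that every open hemisphere contains at least $t$ of them.

## 3. Problem Formulation

The agents are divided into a benign set $\mathcal B$ and a faulty set $\mathcal F$. Let $x^i(k)\in\mathbb R^d$ be the state of agent $i$, and let $\varOmega(k)$ be the convex hull of the benign states. *Agreement* means that the benign states converge to a common point. *Validity* means that they stay in $\varOmega(0)$.

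The degree assumption of Yan et al. (2019) is in force throughout, and all our examples satisfy it.

**Assumption 1.** Every agent has at least $(d+1)F+1$ neighbors.

### 3.1 Attack model

An attack is *$F$-total* if $|\mathcal F|\le F$, and *$F$-local* if every benign agent has at most $F$ faulty neighbors. It is a *broadcast* attack if, at each time $k$, every $f\in\mathcal F$ sends one value $x^f(k)$ to all its neighbors. This is the malicious model of LeBlanc et al. (2013). The values may be unbounded, time-varying and chosen with full knowledge of the system.

### 3.2 Updating rules

Let $\mathcal X^i(k)$ be the multiset of values that agent $i$ receives at time $k$.

**Algorithm 1** (Yan et al., 2019). Each benign agent computes the safe kernel $\mathcal R^i(k)=\varPsi(\mathcal X^i(k),F)$. Its next state is a convex combination of $x^i(k)$ and the points of $\operatorname{Ver}(\mathcal R^i(k))$, with every weight at least a constant $\alpha>0$.

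An *execution* is determined by the initial states, the attack and any admissible choice of weights. On a given network the number of vertices is bounded, so uniform weights are admissible.

Several of our lower bounds apply to wider classes of rules. Define the *safe region*

$$\mathcal U^i(k)=\bigcap_{\mathcal T\subset\mathcal N_i,\ |\mathcal T|\le F}\operatorname{Conv}\big(\{x^i(k)\}\cup\{x^j(k):j\in\mathcal N_i\setminus\mathcal T\}\big),$$

where $x^j(k)$ is the value received from $j$. It contains both $x^i(k)$ and $\mathcal R^i(k)$.

**Definition 2.** A rule is *safe* if always $x^i(k+1)\in\mathcal U^i(k)$. It is *inertial* if always $x^i(k+1)=\lambda x^i(k)+(1-\lambda)y$ for some $y\in\mathcal U^i(k)$ and $\lambda\in(0,1]$. No uniform lower bound on $\lambda$ is required. A *deadlock* consists of benign states, not all equal, and faulty messages for which $\mathcal U^i=\{x^i\}$ for every benign $i$.

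Under a safe rule the sets $\varOmega(k)$ are nested, so they converge to $\varOmega(\infty)=\bigcap_k\varOmega(k)$. A safe rule never leaves a deadlock if the attackers repeat their messages.

**Remark 1.** Call a rule memoryless if the next state is a fixed function of the agent's current state and current messages. Such a rule must be safe in order to guarantee validity (cf. Vaidya, 2013). Indeed, the agent cannot exclude that the time is $0$, that $\mathcal T$ is the faulty set, and that all non-neighbors share its own state. Algorithm 1, the algorithm of Yan et al. (2020) and *Byz-Iter* of Vaidya (2013) are all inertial.

## 4. A Construction of Robust Networks

Vaidya (2013) freezes groups of agents at the vertices of a simplex. We use the same local mechanism, but arrange it so that the whole network is highly robust. The geometric data are collected in the following definition.

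**Definition 3.** Let $1\le e\le d$ and $0\le t\le F$. An *$(e,t)$-pattern* consists of:

- a finite set $P\subset\mathbb R^e$ of *anchors*, whose affine hull is $\mathbb R^e$;
- a finite set $H\subset\operatorname{int}\operatorname{Conv}(P)\setminus P$ of *hubs*;
- a finite set $\mathcal F$, with a point $z_f\in\mathbb R^e$ for each $f\in\mathcal F$;
- for each anchor $v$, a possibly empty family of *frames* $(W,Z)$, where $W\subset (P\cup H)\setminus\{v\}$ and $Z\subset\mathcal F$.

Interiors are taken in $\mathbb R^e$. Each frame is of one of two kinds.

1. *Cone frame:* the vectors $w-v$, $w\in W$, form a basis of $\mathbb R^e$, $|Z|=t$, and $v-z_f\in\operatorname{Cone}\{w-v:w\in W\}$ for every $f\in Z$.
2. *Simplex frame:* $|W|=e+1$, $v\in\operatorname{int}\operatorname{Conv}(W)$ and $Z=\varnothing$.

A nonempty set $I\subset P$ is *closed* if $W\cap I\ne\varnothing$ for every frame $(W,Z)$ of every $v\in I$. We require that any two closed sets intersect.

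**Construction 1.** Fix an $(e,t)$-pattern and $s\ge1$, and put $\mu=(d+1)F+s$. The *sites* are the anchors, the hubs and the points $b_{e+1},\dots,b_d$. Sites other than anchors are called *auxiliary*. The faulty set is $\mathcal F$, and each site $w$ has a clique $\mathcal C_w$ of benign agents.

To *attach* an agent $n$ times to $w$ means to add $n$ new agents to $\mathcal C_w$, called its *ports*, and to join it to each of them.

1. For each frame $(W,Z)$ of each anchor $v$, add $\mu$ new agents, called *listeners*, to $\mathcal C_v$. Attach each of them $F$ times to every site of $W\cup\{b_{e+1},\dots,b_d\}$, and join it to the agents of $Z$.
2. Add $\mu$ listeners to each auxiliary clique. Attach each of them $\mu$ times to every anchor.
3. Attach each faulty agent $\mu$ times to every anchor.
4. Add further agents until every clique has at least $2\mu$ members.

The agents of $\mathcal C_w$ start at $w$, and each $f\in\mathcal F$ broadcasts $z_f$ forever.

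The resulting network satisfies Assumption 1, and every benign agent has at most $F$ faulty neighbors. A benign agent that is not a listener has at most one neighbor outside its clique.

**Remark 2.** A listener of a cone frame hears $d$ groups of $F$ benign agents in independent directions. It also hears $t$ attackers that stand "behind" it. All these links count towards robustness, but none of them allows the listener to move.

## 5. Threshold Analysis

### 5.1 Realizability

We first check that Construction 1 gives robust networks in which the anchors do not move. We then show that the patterns we need exist.

**Lemma 4.** Let $r=dF+t$. If $s=1$ or $\mathcal F=\varnothing$, the network of Construction 1 is $(r,s)$-robust.

*Proof.* Suppose that $\mathcal V_1,\mathcal V_2$ violate Definition 1. Say that $\mathcal V_a$ *owns* a site $w$ if $\mathcal C_w$ contains a quiet agent of $\mathcal V_a$. In that case $|\mathcal C_w\setminus\mathcal V_a|<r$. Since $|\mathcal C_w|\ge2r$, no site is owned by both sets.

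Consider $\mu$ listeners at a site owned by $\mathcal V_a$. Call one of them *good* if it is a quiet agent of $\mathcal V_a$ and all its ports that lie in $\mathcal V_a$ are quiet. At most $r-1$ of the listeners lie outside $\mathcal V_a$. Each of the at most $s-1$ agents of $\mathcal V_a$ that are not quiet rules out at most one more. As $\mu>r+s-2$, a good listener exists.

If $\mathcal V_a$ owns an auxiliary site, a good listener there has $\mu\ge r$ ports at each anchor. One of these lies in $\mathcal V_a$ and is quiet, so $\mathcal V_a$ owns every anchor. The same holds if $\mathcal V_a$ contains a faulty agent, because then $s=1$ and all agents of $\mathcal V_a$ are quiet.

Each set contains a quiet agent, so each owns at least one anchor. Neither can therefore own all anchors. It follows that neither owns an auxiliary site or contains a faulty agent.

Let $I_a$ be the set of anchors owned by $\mathcal V_a$. Take $v\in I_a$, a frame $(W,Z)$ of $v$, and a good listener of this frame. The listener has at least $dF+t=r$ neighbors outside $\mathcal C_v$, so one of them lies in $\mathcal V_a$. That neighbor is a quiet port, and its site must be an anchor in $W$. Thus $I_1$ and $I_2$ are disjoint closed sets, a contradiction. ∎

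**Lemma 5.** In Construction 1 the following hold.

1. If $H=\varnothing$, the agents of the anchor cliques never move under any inertial rule.
2. If $H=\varnothing$ and $e=d$, the initial configuration is a deadlock.
3. For any $H$, there is an execution of Algorithm 1 in which the agents of the anchor cliques never move.

*Proof.* Consider the following property of a configuration:

$(\ast)$ The agents of anchor and hub cliques are at their sites, and for each $l>e$ the agents of $\mathcal C_{b_l}$ lie in $\mathbb R^e+(0,\infty)b_l$.

It holds initially. Assuming $(\ast)$, we examine each kind of benign agent.

*Agents that are not listeners.* Discarding the outside neighbor, if any, shows that the safe region lies in the convex hull of the agent's clique. Any safe move therefore respects $(\ast)$.

*Listeners at an anchor $v$.* Translate so that $v=0$, and let $y\in\mathcal U^i$. Discarding the $F$ ports in $\mathcal C_{b_l}$ gives $y_l=0$ for each $l>e$. By $(\ast)$, a convex combination equal to $y$ then gives zero weight to all those ports, so we may ignore them.

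For a cone frame, use $W$ as a basis of $\mathbb R^e$. The points $z_f$, $f\in Z$, have nonpositive coordinates. Discarding $Z$ shows that all coordinates of $y$ are nonnegative. Discarding the ports at $w\in W$ shows that the $w$-coordinate is nonpositive. Hence $y=0$.

For a simplex frame, use $e$ points of $W$ as a basis. The remaining point has negative coordinates, and its $F$ ports play the role of $Z$. In both cases $\mathcal U^i=\{v\}$.

*Listeners at $b_l$.* The safe region lies in $\mathbb R^e+[0,\infty)b_l$. An inertial move keeps the $l$-th coordinate positive.

*Listeners at a hub $h$.* Every anchor is received more than $F$ times, so $\mathcal R^i=\operatorname{Conv}(P)$. The interior point $h$ is a convex combination of the vertices of this polytope with positive coefficients. The listener stays at $h$ if it uses half of these coefficients and gives weight $1/2$ to itself.

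The first three cases prove statements 1 and 2. For statement 3, use the weights just described for the hub listeners and uniform weights elsewhere. ∎

Under an $F$-total broadcast attack, the same $F$ points must serve all anchors at once. Gale's lemma tells us where to put them. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. A subset of $\mathbb B$ is *$\eta$-dense* if every point of $\mathbb B$ is within distance $\eta$ of it.

**Lemma 6.** Let $n\ge1$, $t=\tau_{n+1}\ge1$ and $0<\rho\le1$. There are $z_1,\dots,z_F\in\mathbb R^n$ and $\eta>0$ with the following property. Let $P\subset\mathbb B$ be finite and $\eta$-dense, let $D\subset\mathbb B$ be a closed ball of radius at least $\rho$, and let $v\in\partial D$. Then there are $w_1,\dots,w_n\in P\cap\operatorname{int}D$ such that the vectors $w_j-v$ form a basis and

$$v-z_f\in\operatorname{int}\operatorname{Cone}\{w_1-v,\dots,w_n-v\}$$

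for at least $t$ indices $f$.

*Proof.* Since $2t+n-1\le F$, Lemma 3 gives unit vectors $g_1,\dots,g_F$ with at least $t$ in every open hemisphere. The $t$-th largest of the numbers $u\cdot g_f$ is a positive continuous function of the unit vector $u$. It is therefore at least $3\gamma$ for some $\gamma\in(0,1/3]$.

Put $z_f=g_f/\gamma$. If $v\in\mathbb B$ and $u\cdot g_f\ge3\gamma$, then $u\cdot(z_f-v)\ge2$ and $\|z_f-v\|\le2/\gamma$. So for every unit vector $u$ and every $v\in\mathbb B$, at least $t$ of the vectors $v-z_f$ belong to

$$\Gamma_u=\{y\ne0:\ -u\cdot y\ge\gamma\|y\|\}.$$

Fix a unit vector $u$. The section of $\Gamma_u$ by the hyperplane $u\cdot y=-1$ is compact. Enclose it in the relative interior of a simplex of that hyperplane, with vertices $y_1,\dots,y_n$. For small $\theta>0$, the points $w_j=u+\theta y_j$ lie in $\operatorname{int}\mathbb B$. The vectors $w_j-u$ form a basis, and the interior of their cone contains $\Gamma_u$. These properties persist if each $w_j$ is moved by at most some $\eta_0>0$.

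Every pair $(D,v)$ is the image of $(\mathbb B,u)$ under a similarity of ratio at least $\rho$. Its linear part carries $\Gamma_u$ to $\Gamma_{u'}$, where $u'$ is the outer normal of $D$ at $v$. Hence $\eta=\rho\eta_0$ has the required property. ∎

**Proposition 1.** The following patterns exist:

- **(A)** a $(1,F)$-pattern with $|\mathcal F|=F$ and no hubs;
- **(B)** a $(d,0)$-pattern with $\mathcal F=\varnothing$ and no hubs;
- **(C)** a $(d,F)$-pattern with no hubs;
- **(D)** a $(d,\tau_{d+1})$-pattern with $|\mathcal F|\le F$ and no hubs;
- **(E)** an $(e,\tau_e)$-pattern with $|\mathcal F|=F$, whenever $2\le e\le d$ and $\tau_e\ge1$.

*Proof.* (A) Let $P=\{0,1\}$ and let all $z_f=0$. Give the anchor $0$ the single frame $(\{1\},\mathcal F)$, and give the anchor $1$ no frame. Every closed set contains $1$.

(B) Take $2d$ anchors in general position. For each anchor $v$, let every $d$-subset $W$ of the other anchors define a cone frame $(W,\varnothing)$. A closed set misses at most $d-1$ anchors, so any two closed sets intersect.

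(C) Modify (B) by placing $F$ faulty agents at each anchor. In the frames of $v$, let $Z$ consist of those placed at $v$.

(D) If $\tau_{d+1}=0$, use (B). Otherwise take a set $P_0$ of $2d+1$ points of $\mathbb B\subset\mathbb R^d$ in general position. Choose $\rho>0$ so that the interior of every simplex spanned by $d+1$ of them contains a closed ball of radius $\rho$. Take $z_f$ and $\eta$ from Lemma 6. Let $P\supset P_0$ be a finite $\eta$-dense subset of $\mathbb B$, and give each anchor all possible frames of both kinds.

It suffices to show that every closed set $I$ contains at least $d+1$ points of $P_0$. Suppose instead that $I$ misses $d+1$ of them. Because of the simplex frames, $I$ has no point in the interior of their simplex. So $I$ is disjoint from a closed ball $D_0\subset\mathbb B$ of radius $\rho$.

The balls $D_\theta=(1-\theta)D_0+\theta\mathbb B$, $0\le\theta\le1$, lie in $\mathbb B$ and have radius at least $\rho$. Take the least $\theta$ for which $D_\theta$ meets $I$. Then $I$ has a point $v$ on $\partial D_\theta$ and no point in $\operatorname{int}D_\theta$. Lemma 6 gives a cone frame of $v$ with $W\cap I=\varnothing$, a contradiction.

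(E) Apply Lemma 6 with $n=e-1$ and $\rho=1$. Choose a finite $\eta$-dense set $P_1\subset\mathbb B\subset\mathbb R^{e-1}$, and a finite set $P_2\subset\partial\mathbb B$ with $P_1\subset\operatorname{Conv}(P_2)$. The anchors are $P=P_2\cup\{b_e\}$, the vertices of a pyramid. For each $v\in P_2$, the lemma with $D=\mathbb B$ supplies $w_1,\dots,w_{e-1}\in P_1$ and a set $Z$ of $\tau_e$ indices.

Lower every $z_f$ to $z_f'=z_f-\theta b_e$. Then

$$v-z'_f=(v-z_f+\theta v)+\theta(b_e-v).$$

Take $\theta>0$ small enough for all $v\in P_2$. For $f\in Z$, this vector then lies in the interior of the cone spanned by the basis $w_1-v,\dots,w_{e-1}-v,\,b_e-v$.

This remains true when $w_1,\dots,w_{e-1},b_e$ are replaced by sufficiently close points of $\operatorname{int}\operatorname{Conv}(P)$. Declare these new points to be hubs, and let them and $Z$ form the only frame of $v$. Use the faulty points $z'_f$, and give the apex $b_e$ no frame. No frame contains an anchor, so the only closed set is $\{b_e\}$. ∎

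### 5.2 Resiliency

We turn to the matching positive results. They rest on the fact that, once two dimensions are available, the attackers cannot be concentrated on one side in every direction.

**Lemma 7.** Given at most $F$ vectors in $\mathbb R^e$, there is a unit vector $u$ such that at most $\tau_e$ of them have a positive inner product with $u$, and at most $\tau_e$ have a negative one.

*Proof.* The case $e=1$ is trivial. If $F<e$, take $u$ orthogonal to all the vectors. Otherwise restrict $u$ to the unit circle of a plane orthogonal to $e-2$ of them, padding the list with zero vectors if necessary. There remain $m=F-e+2$ vectors.

Let $U$ be the set of $u$ on this circle that have a positive inner product with more than $m/2$ of them. The sets $U$ and $-U$ are open and disjoint, and they are both empty or both nonempty. They cannot cover the circle, which is connected. Any $u$ outside both works, because $\lfloor m/2\rfloor=\tau_e$. ∎

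The direction $u$ changes whenever the attackers move, so we cannot follow a fixed coordinate as in the scalar proofs. We follow the faces of a limiting polytope instead.

**Lemma 8.** Fix the network, $\alpha$, and $\mathcal F$ with $|\mathcal F|\le F$. Put $L=dN+1$. Consider executions of Algorithm 1 under broadcast attacks, indexed by $\nu=1,2,\dots$. Suppose that $\varOmega_\nu(0)$ and $\varOmega_\nu(L)$ converge to the same compact set $K$, with $\dim K\ge e\ge1$.

Then there are disjoint nonempty sets $\mathcal V^+,\mathcal V^-\subset\mathcal B$ and disjoint sets $\mathcal F^+,\mathcal F^-\subset\mathcal F$ such that, for each sign, $|\mathcal F^\pm|\le\tau_e$ and every agent of $\mathcal V^\pm$ has at most $dF$ neighbors outside $\mathcal V^\pm\cup\mathcal F^\pm$. In particular, the network is not $(dF+\tau_e+1)$-robust.

*Proof.* Pass to a subsequence along which $x^i_\nu(k)\to\xi^i(k)$ for all $i\in\mathcal B$ and $0\le k\le L$. The hulls are nested in $k$, so $K=\operatorname{Conv}\{\xi^i(k):i\in\mathcal B\}$ for each such $k$. In particular, $K$ is a polytope.

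Let $K^i(k)$ be the smallest face of $K$ containing $\xi^i(k)$. The self-weight gives $\xi^i(k+1)=\alpha\xi^i(k)+(1-\alpha)y$ for some $y\in K$, and hence $K^i(k)\subset K^i(k+1)$. For each agent this inclusion is strict at most $d$ times. We can therefore fix $k<L$ such that

$$K^i(k+1)=K^i(k)\quad\text{for all }i\in\mathcal B.\tag{2}$$

Place the origin in the relative interior of $K$, and let $E$ be an $e$-dimensional subspace of the span of $K$. Apply Lemma 7 to the orthogonal projections onto $E$ of the faulty values $x_\nu^f(k)$. We obtain unit vectors $u_\nu\in E$ for which the sets

$$\mathcal F^\pm=\{f\in\mathcal F:\ \pm u_\nu\cdot x^f_\nu(k)>0\}$$

have at most $\tau_e$ elements each. Along a further subsequence, these sets are independent of $\nu$ and $u_\nu\to u$.

The function $u\cdot x$ has a positive maximum $M$ and a negative minimum on $K$. Let $\mathcal V^+$ and $\mathcal V^-$ consist of the benign agents $i$ for which $\xi^i(k)$ attains the maximum and the minimum, respectively. There is $c\in(0,M)$ such that, for large $\nu$, every $j\notin\mathcal V^+\cup\mathcal F^+$ satisfies $u_\nu\cdot x^j_\nu(k)\le c$.

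Suppose that some $i\in\mathcal V^+$ has $dF+1$ such neighbors. By Lemma 2 its kernel has a point, and hence a vertex $\bar x$, with $u_\nu\cdot\bar x\le c$. Its next state is $\alpha\bar x+(1-\alpha)y$ for some $y\in\varOmega_\nu(k)$. In the limit,

$$u\cdot\xi^i(k+1)\le\alpha c+(1-\alpha)M<M.$$

But $K^i(k)$ lies in the face where $u\cdot x=M$, so this contradicts (2). The argument for $\mathcal V^-$ is symmetric.

Finally, every agent of $\mathcal V^\pm$ has at most $dF+\tau_e$ neighbors outside $\mathcal V^\pm$, which gives the last assertion. ∎

We can now state the main results. The first shows that the conditions of Yan et al. (2019) are optimal. Its sufficiency part is essentially their $F$-total result, and we include a short proof of it.

**Theorem 1 (Agreement).** Let $d,r,s\ge1$.

1. If $r\ge dF+1$ and $r+s\ge(d+1)F+2$, Algorithm 1 reaches agreement on every $(r,s)$-robust network under every $F$-total broadcast attack.
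2. For every other pair $(r,s)$, there are an $(r,s)$-robust network, initial states and a constant $F$-total broadcast attack for which no inertial rule reaches agreement.
3. Some $((d+1)F)$-robust network has a deadlock under an $F$-local broadcast attack. The same holds for $F$-total attackers that may send different values to different neighbors.

*Proof.* 1) Suppose that agreement fails, so that $\dim\varOmega(\infty)\geq1$. Apply Lemma 8, with $e=1$, to the time shifts of the execution. Put $j=r-dF-1\geq0$, and delete $\min\{j,|\mathcal F^\pm|\}$ agents from each of $\mathcal F^\pm$. At most $(F-j)^+<s$ faulty agents remain in the two sets together. Every agent of $\mathcal V^\pm$ now has at most $dF+j<r$ neighbors outside $\mathcal V^\pm\cup\mathcal F^\pm$. This contradicts $(r,s)$-robustness.

2) If $r\le dF$, pattern (B) gives a $(dF,s)$-robust network with a deadlock, by Lemmas 4 and 5. Otherwise $r+s-1\le(d+1)F$. Pattern (A) then gives a $((d+1)F)$-robust network, which is $(r,s)$-robust by Lemma 1. By Lemma 5, its two anchor cliques never move.

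3) Use pattern (C) with Lemmas 4 and 5. For the last claim, keep only $F$ faulty agents and use them as $Z$ in every frame. Let them report to each neighbor that neighbor's own state. The proof of Lemma 4 does not involve the points $z_f$, and every listener receives the same values as before. ∎

The deadlocks in statement 3 are full-dimensional. Against $F$-total broadcast attacks, by contrast, the dimension of the limit is forced down before agreement is guaranteed.

**Theorem 2 (Dimension of the limit).** Let $1\le e\le d$, and consider $F$-total broadcast attacks.

1. On every $(dF+\tau_e+1)$-robust network, every execution of Algorithm 1 satisfies $\dim\varOmega(\infty)<e$.
2. On some $(dF+\tau_e)$-robust network, some execution of Algorithm 1 satisfies $\dim\varOmega(\infty)\ge e$.

*Proof.* For statement 1, apply Lemma 8 to the time shifts of the execution, with $K=\varOmega(\infty)$. For statement 2, use pattern (A) if $e=1$, pattern (B) if $\tau_e=0$, and pattern (E) otherwise. Lemma 4 gives the robustness, and Lemma 5 gives an execution with $\varOmega(\infty)\supset\operatorname{Conv}(P)$. ∎

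When pattern (E) is used, statement 2 depends on a particular admissible choice of weights. The next theorem gives an obstruction that holds for every safe rule, at a robustness at most one below $dF+\tau_d$.

**Theorem 3 (Deadlock).** Let $d\ge2$, and consider $F$-total broadcast attacks. An $r$-robust network with a deadlock exists if and only if

$$r\le dF+\tau_{d+1}=dF+\left\lfloor\frac{F-d+1}{2}\right\rfloor^+.$$

*Proof.* Pattern (D), with Lemmas 4 and 5, gives existence. Conversely, let $r=dF+\tau_{d+1}+1$, and suppose that an $r$-robust network has a deadlock with benign hull $K$. In each case below we find an agent whose kernel contains a point other than its own state, which is a contradiction.

Suppose first that $K$ lies in a hyperplane. Apply robustness to the sets of benign agents at two distinct vertices of $K$. Some agent at a vertex $v$ has at least $(d-1)F+1$ benign neighbors whose states differ from $v$. It has at least $dF+1$ benign neighbors in all. Lemma 2, applied to the benign neighbors with $n=d-1$, shows that its kernel meets the convex hull of states different from $v$. That hull does not contain the vertex $v$.

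Suppose now that $K$ has an interior point, which we take as the origin. Choose a unit vector $u$ orthogonal to $\min\{d-1,|\mathcal F|\}$ faulty values. After changing its sign if necessary, at most $\tau_{d+1}$ faulty values satisfy $u\cdot x^f>0$. All other faulty values satisfy $u\cdot x^f<\max_{x\in K}u\cdot x$. Perturb $u$ slightly, keeping these strict inequalities, so that the maximum is attained at a single vertex $v$.

Let $\mathcal V_1$ be the set of benign agents at $v$, and let $\mathcal V_2=\mathcal B\setminus\mathcal V_1$. One of these sets contains an agent $i$ with $r$ neighbors outside it.

- If $i\in\mathcal V_1$, at least $dF+1$ of its neighbors satisfy $u\cdot x^j<u\cdot v$. By Lemma 2, its kernel contains a point other than $v$.
- If $i\in\mathcal V_2$, it has at least $r-F\ge F+1$ neighbors at $v$. Its kernel then contains $v\ne x^i$. ∎

### 5.3 Resiliency with a tolerance

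For $d\ge2$, pattern (A) works only because the agents of $\mathcal C_{b_l}$ never reach the line of the anchors exactly. We now show that a tolerance removes every obstruction of this kind. Fix $\varepsilon>0$ and, following Xiang and Vaidya (2016), define the thickened kernel

$$\mathcal R^i_\delta(k)=\bigcap_S\big(\operatorname{Conv}(S)+\delta Q\big),$$

where $S$ is obtained from $\mathcal X^i(k)$ by discarding $F$ points. This is again a polytope with a bounded number of vertices.

**Algorithm 2.** Run Algorithm 1 with $\mathcal R^i_\delta(k)$ in place of $\mathcal R^i(k)$, in epochs $q=1,2,\dots$. Epoch $q$ consists of:

1. $q^2$ *exact* steps, with $\delta=0$;
2. $q$ *relaxed* steps $l=0,\dots,q-1$, with $\delta=\varepsilon2^l4^{-q}$.

The agents need a common step counter. They store no past values and need no knowledge of the network.

**Lemma 9.** Consider a $(dF+\tau_d+1)$-robust network under $F$-total broadcast attacks, and fix $\alpha$. There is $\kappa<1$ such that any $L=dN+1$ steps of Algorithm 1 satisfy $\operatorname{vol}\varOmega(k+L)\le\kappa\operatorname{vol}\varOmega(k)$.

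*Proof.* Otherwise there are executions, with a common faulty set, such that $\operatorname{vol}\varOmega_\nu(0)>0$ and $\operatorname{vol}\varOmega_\nu(L)/\operatorname{vol}\varOmega_\nu(0)\to1$. Invertible affine maps carry executions to executions. By the theorem of John (1948), we may therefore assume that $\mathbb B\subset\varOmega_\nu(0)\subset d\,\mathbb B$.

Along a subsequence, $\varOmega_\nu(0)\to K$ and $\varOmega_\nu(L)\to K'\subset K$. These compact convex sets have the same positive volume, so $K'=K$. This contradicts Lemma 8 with $e=d$. ∎

**Theorem 4 (Agreement with a tolerance).** Let $d\ge2$ and $\varepsilon>0$, and consider $F$-total broadcast attacks. Algorithm 2 keeps all benign states in $\varOmega(0)+\varepsilon Q$. Moreover:

1. on every $(dF+\tau_d+1)$-robust network, every execution reaches agreement;
2. on some $(dF+\tau_d)$-robust network, some execution does not.

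*Proof.* One of the multisets $S$ contains only benign values, so $\mathcal R^i_\delta(k)$ and $\varOmega(k+1)$ lie in $\varOmega(k)+\delta Q$. The tolerances of epoch $q$ sum to less than $\beta_q=\varepsilon2^{-q}$, and $\sum_q\beta_q=\varepsilon$. This proves the first assertion.

1) We show that the exact steps flatten the hull, and that the relaxed steps then shorten it.

*Flattening.* By Lemma 9, the volume after the exact steps of epoch $q$ is at most $\kappa^{\lfloor q^2/L\rfloor}\operatorname{vol}(\varOmega(0)+\varepsilon Q)$. By John's theorem, a compact convex set of volume $V$ lies within distance $C_dV^{1/d}$ of a hyperplane, where $C_d$ depends only on $d$. So for all large $q$, the benign states at that time lie in $\Pi+\varepsilon4^{-q}Q$ for some hyperplane $\Pi$.

Since $1+\sum_{l'<l}2^{l'}=2^l$, it follows that just before each relaxed step of the epoch,

$$\varOmega(k)\subset\Pi+\delta Q,\tag{3}$$

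where $\delta$ is the tolerance of that step.

*Shortening.* We adapt the shrinking-set argument of LeBlanc et al. (2013). Fix a coordinate $p$ and a large $q>N$. Let $\Delta_q$ be the length of the range of the benign $p$-th coordinates at the start of epoch $q$. Let $[m,M]$ be this range enlarged by $\beta_q$ on each side. Throughout the epoch, it contains the $p$-th coordinates of all benign states and of all points of their kernels. Put

$$\gamma_l=(\alpha/2)^l(M-m)/2,\qquad c=(\alpha/2)^N/4.$$

If $\beta_q>\gamma_N/2$, then $\Delta_{q+1}\le M-m<\beta_q/c$. Assume from now on that $\beta_q\le\gamma_N/2$.

Just before relaxed step $l\le N$, define the disjoint sets

$$\mathcal V_l^+=\{i\in\mathcal B:x^i_p>M-\gamma_l\},\qquad \mathcal V_l^-=\{i\in\mathcal B:x^i_p<m+\gamma_l\}.$$

The self-weight gives $\mathcal V^\pm_{l+1}\subset\mathcal V^\pm_l$.

Suppose that $l<N$ and both sets are nonempty. Then some agent $i$, say in $\mathcal V_l^+$, has at least $dF+1$ neighbors outside its set. At least $(d-1)F+1$ of these are benign, and their $p$-th coordinates are at most $M-\gamma_l$. In all, $i$ has at least $dF+1$ benign neighbors.

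By (3), we can move the values of all benign neighbors of $i$ onto $\Pi$, changing each coordinate by at most $\delta$. Lemma 2, with $n=d-1$, gives a point $y$ in the kernel of the moved values with

$$y_p\le M-\gamma_l+\delta\le M-\gamma_l/2.$$

Each multiset $S$ omits at most $F$ benign values, so $y\in\operatorname{Conv}(S)+\delta Q$. Thus $y\in\mathcal R_\delta^i$, and some vertex of $\mathcal R_\delta^i$ satisfies the same bound. The new $p$-th coordinate of $i$ is at most $M-\alpha\gamma_l/2=M-\gamma_{l+1}$, so $i\notin\mathcal V^+_{l+1}$.

Consequently one of $\mathcal V_N^\pm$ is empty. The remaining steps move the corresponding end of the range outwards by at most $\beta_q\le\gamma_N/2$. In all cases,

$$\Delta_{q+1}\le\max\{(1-c)(\Delta_q+2\beta_q),\ \beta_q/c\}.$$

Hence $\Delta_q\to0$ for every coordinate. From epoch $q$ onwards, all benign states lie within $2\beta_q$, in each coordinate, of the hull at the start of that epoch. They therefore converge to a common point.

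2) Use pattern (B) if $\tau_d=0$, and pattern (E) with $e=d$ otherwise. We choose weights for which nobody moves. The proof of Lemma 5 does this for the exact steps. It also shows that each $\mathcal R^i$ is either $\{x^i\}$ or a polytope with $x^i$ in its interior.

For the relaxed steps we use the error bound of Hoffman (1952): the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. If $\mathcal R^i=\{x^i\}$, we apply it to the inequalities of all the polytopes $\operatorname{Conv}(S)$ and obtain

$$x^i+\theta Q\subset\mathcal R^i_\delta\subset x^i+C\theta Q\tag{4}$$

with $\theta=\delta$ and $C$ independent of $\delta\in(0,\varepsilon]$. If $x^i$ is interior to $\mathcal R^i$, then (4) holds with a fixed $\theta>0$ and a fixed $C$.

Let $g$ be the mean of the vertices of $\mathcal R^i_\delta$. By (4), the point $g'=x^i-(g-x^i)/C$ lies in $\mathcal R^i_\delta$, and $x^i=(g+Cg')/(1+C)$. So $x^i$ is a convex combination of the vertices with every coefficient at least $1/((1+C)|\operatorname{Ver}(\mathcal R_\delta^i)|)$. Halve these coefficients and give weight $1/2$ to $x^i$. The resulting weights have a uniform positive lower bound and keep the agent in place. ∎

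**Remark 3.** For every $d\ge2$ and $F\ge1$ we have $\tau_d<F$. Hence Algorithm 2 succeeds on the networks built from pattern (A), where every inertial rule fails. If $F<d$, it needs only $(dF+1)$-robustness, so the second parameter of the condition $(dF+1,F+1)$ drops to $1$.

## 6. Numerical Example

Let $d=2$ and $F=1$. Pattern (A) gives a $3$-robust network with three cliques, which start at $(0,0)$, $(1,0)$ and $(0,1)$. The attacker broadcasts $(0,0)$.

A listener in the first clique receives only two values other than its own, namely $(1,0)$ and some $(a,b)$ with $b>0$. Discarding either value leaves a segment, and the two segments meet only at the origin. So the listener cannot move, however small $b$ becomes.

By Theorem 2, Algorithm 1 flattens the benign hull onto the horizontal axis, yet the first two cliques stay at distance $1$. By Theorem 4, Algorithm 2 reaches agreement on the same network for every $\varepsilon>0$.

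The table evaluates (1) for several parameters. Each entry is the least $r$ for which $r$-robustness guarantees the stated property, under Assumption 1 and $F$-total broadcast attacks, for all admissible weights.

| $(d,F)$ | Algorithm 1: agreement | Algorithm 1: limit within a line | Algorithm 2: agreement | No deadlock |
|---|---|---|---|---|
| $(2,1)$ | 4 | 3 | 3 | 3 |
| $(2,4)$ | 13 | 11 | 11 | 10 |
| $(3,2)$ | 9 | 8 | 7 | 7 |
| $(5,5)$ | 31 | 28 | 27 | 26 |

## 7. Conclusion

As guarantees in terms of robustness, the conditions of Yan et al. (2019) are optimal: the $F$-local one for all safe rules, and the $F$-total one for all inertial rules. Under $F$-total broadcast attacks with $d\ge2$, the last $F-\tau_d$ units of robustness serve only to resolve configurations that are already becoming flat. An arbitrarily small tolerance makes them unnecessary.

These thresholds concern the worst network of a given robustness, and they do not cover protocols that relay messages or use past values to leave the safe region. One question within the model remains open. For $d\geq2$, a safe rule that is not inertial might beat Algorithm 1 under $F$-total broadcast attacks while keeping exact validity. Theorems 1 and 3 place the best threshold for safe rules between $dF+\tau_{d+1}+1$ and $(d+1)F+1$.

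## References

Abbas, W., Shabbir, M., Li, J., and Koutsoukos, X. (2022). Resilient distributed vector consensus using centerpoint. *Automatica*, 136, 110046.

Függer, M. and Nowak, T. (2026). Asymptotic subspace consensus in dynamic networks. arXiv:2602.19121.

Gale, D. (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, 255–263. Princeton University Press.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

LeBlanc, H.J., Zhang, H., Koutsoukos, X., and Sundaram, S. (2013). Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31(4), 766–781.

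Mendes, H. and Herlihy, M. (2013). Multidimensional approximate agreement in Byzantine asynchronous systems. In *ACM Symposium on Theory of Computing*.

Vaidya, N.H. (2013). Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483.

Vaidya, N.H. and Garg, V.K. (2013). Byzantine vector consensus in complete graphs. In *ACM Symposium on Principles of Distributed Computing*.

Xiang, Z. and Vaidya, N.H. (2016). Relaxed Byzantine vector consensus. arXiv:1601.08067.

Yan, J., Li, X., Mo, Y., and Wen, C. (2020). Resilient multi-dimensional consensus in adversarial environment. arXiv:2001.00937.

Yan, J., Mo, Y., Li, X., and Wen, C. (2019). A "safe kernel" approach for resilient multi-dimensional consensus. arXiv:1911.10836.
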